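\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EC}{\mathrm{EC}}

\begin{document}
\title{The Expected Error of Inaccurate Adders\\ beyond Carry Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kedem and Muntimadugu computed the expected absolute error of an $n$-bit inaccurate adder in $\Theta(n^2)$ steps, provided that the inputs are uniform, the adder never invents a carry, and each carry chain has a fixed error. We give a formula that needs none of these assumptions. It involves only windows of $L$ adjacent output bits and has relative error at most $2^{3-L}$, which is optimal within a factor of four. For Markov inputs it yields a fully polynomial randomized approximation scheme whenever each output bit, taken separately, is given by an ordered decision diagram in the natural order of positions. For overclocked prefix adders, even those that retain their previous operands, it yields relative error $\varepsilon$ deterministically in $O(n^2/\varepsilon)$ steps. We also settle the exact problem for overclocked Kogge--Stone adders with uniform operands. It takes $O(n\log n)$ steps if the adder is reset between additions and only carries are late, and it is \#P-hard without the reset.
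\end{abstract}

\section{Introduction}

An adder that is allowed to be occasionally wrong can be made faster or cheaper than one that is not. To choose among such \emph{pseudo-adders}, a designer needs to know how wrong they are, and the usual measure is the expected absolute error. Enumerating the inputs is out of the question. Plain random simulation is unreliable, because very rare errors in high positions can dominate the expectation.

Kedem and Muntimadugu~\cite{KM}, extending an analysis of ripple-carry adders~\cite{KMMP}, expressed this expectation as a signed sum over carry chains and evaluated it in $\Theta(n^2)$ steps. Their adders are \emph{conservative}, meaning that carries may be lost but never invented, and the error of a chain must be the same for all inputs that generate it. These conditions can fail for adders built from approximate cells. They can also fail for an ordinary overclocked adder that is not reset between additions, since a late signal then holds a value left over from the previous operands.

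Later work gives exact methods for block-based adders~\cite{Wu}, for adders with an inexact lower part~\cite{RD}, and for circuits of constant cutwidth~\cite{NJD}. Polynomial bounds on the decision diagrams of the outputs of approximate adders appear in~\cite{SFD}. Diagrams for the separate outputs give the expected absolute error directly when the error has a fixed sign~\cite{Kes}. Otherwise the methods based on diagrams construct the difference of the two sums together with its sign~\cite{Mra}, and this carries no polynomial guarantee. For unrestricted circuits, the usual error measures are hard to compute~\cite{KSD}.

Our main result is that the global sign is not needed. For \emph{every} pseudo-adder and \emph{every} input distribution, the expected absolute error is determined within relative error $2^{3-L}$ by the distributions of windows of $L$ adjacent output bits (Theorem~\ref{thm:main}). Suppose that the inputs come from a Markov source and that each output bit has an ordered decision diagram of width $w$. We then obtain relative error $\varepsilon$ deterministically in $O(n^2w(8/\varepsilon)^{\log_2w})$ steps, and with randomization in $O(n^2(w^3+\varepsilon^{-2}))$ steps. The adders of~\cite{KM} have $w=2$, and so do all overclocked prefix adders without reset. Prefix adders of logarithmic depth with arbitrary approximate cells have polynomial $w$. For $n=64$, an accuracy of $1\%$ requires $65$ windows of at most ten bits, whereas the current and previous operands have $2^{256}$ combinations. We know of no earlier polynomial-time guarantee of relative accuracy for these last two classes.

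These general algorithms are approximate, and we show that this cannot be avoided: without reset, the exact expectation is \#P-hard already for a correctly wired Kogge--Stone adder with uniform operands. Where the method of~\cite{KM} applies, exactness is retained. We extend its $O(n^2)$ bound to a class that allows invented carries and Markov inputs. For its principal example, the Kogge--Stone adder with reset and uniform operands, we lower the bound to $O(n\log n)$.

Removing absolute values by means of a sign is the idea of~\cite{KM}; our contribution is to read that sign from a short residue. Our sampling algorithm also uses the three-digit test familiar from leading-zero anticipation~\cite{SN} and the importance sampling of Karp and Luby~\cite{KL}.

Sections~\ref{sec:digits} and~\ref{sec:model} set up the notation and the model. Section~\ref{sec:windows} proves the window formula and derives the algorithms, and Section~\ref{sec:other} treats further measures. Section~\ref{sec:ksa} contains the two exact results for the Kogge--Stone adder.

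\section{Inputs and error digits}\label{sec:digits}

The operands $a,b$ have $n$ bits, and we put $a_n=b_n=0$. An input is a word $x=x_0\dotsm x_n$ over a fixed finite alphabet. The letter $x_i$ contains $(a_i,b_i)$ and possibly other data, such as the bits of the previous operands. A \emph{pseudo-adder} is any map from inputs to $(n+1)$-bit numbers $s'$. The true sum is $s=a+b$, and the true carry into position $k$ is $c_k$, with $c_0=0$.

A position \emph{generates} if its operand bits are $11$, \emph{kills} if they are $00$, and \emph{propagates} otherwise. As in~\cite{KM}, an \emph{$i$-$j$ carry chain}, $1\le i\le j\le n$, occurs when $i-1$ generates, $i,\dotsc,j-1$ propagate, and $j$ does not. The chain occupies positions $i,\dotsc,j$. The chains of an input are disjoint, and they cover exactly the positions with $c_k=1$.

Write $D=s-s'$ for the error and $d_k=s_k-s'_k$ for its \emph{digits}, with $d_k=0$ for $k>n$. Let
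\[
\Delta_k=\sum_{j\ge k}2^{j-k}d_j .
\]
Then $\Delta_0=D$, $\Delta_{n+1}=0$, and
\begin{equation}\label{eq:basic}
\Delta_k=2\Delta_{k+1}+d_k,\qquad |D-2^k\Delta_k|\le 2^k-1 .
\end{equation}

\begin{lemma}\label{lem:sign}
$|D|=\sum_{k=0}^n2^kd_k\sgn\Delta_k$.
\end{lemma}
\begin{proof}
If $d_k\ne0$ then $\Delta_k$ is odd, so $\sgn\Delta_k=\sgn D$ by~\eqref{eq:basic}. The sum therefore equals $D\sgn D$.
\end{proof}

\section{A model for pseudo-adders of small width}\label{sec:model}

Our formula will hold without restrictions. Our algorithms need a description of the adder and of its inputs.

\begin{definition}\label{def:width}
A pseudo-adder has \emph{width} $w\ge2$ if every bit $s'_k$ is computed by its own \emph{program}, of the following kind. The program has $w$ states and a fixed initial state. It reads $x_0,\dotsc,x_{k-1}$ in order, using a transition table that may depend on the position and on $k$. It then outputs a function of its state and $x_k$.
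\end{definition}

These programs are ordered decision diagrams. No relation among the programs of different bits is assumed.

A \emph{Markov source} is a chain with a bounded number of hidden states that emits one letter on each transition. Its rational transition probabilities may depend on the position. Uniform inputs and independent biased bits are special cases. A \emph{step} is an arithmetic operation or comparison on rationals, a table access or, in Theorem~\ref{thm:rand}, a random choice with given probabilities. All numbers will have polynomial length.

We will apply the definition to three classes.

\paragraph{Chain-determined adders.} In~\cite{KM}, $s'_k=a_k\oplus b_k\oplus c'_k$, where $c'_k\le c_k$ depends only on positions below $k$. The error of an $i$-$j$ chain is the same for all inputs that generate it. This error fixes the carries $c'_k$ within the chain, and $c'_k$ cannot depend on $j$, because it does not see positions $k$ and above. Thus $c'_k=m_{ik}$ for a table of bits $m_{ik}$, and $c'_k=0$ outside the chains.

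\paragraph{Overclocked prefix adders.} A prefix adder has three kinds of modules. \emph{Leaf} $i$, for $0\le i<n$, has span $\{i\}$ and outputs $(g,p)=(a_ib_i,a_i\oplus b_i)$. A \emph{cell} has a lower and an upper child with adjacent spans. Its span is their union, and it outputs $(g_{\rm up}\vee p_{\rm up}g_{\rm low},\,p_{\rm up}p_{\rm low})$. \emph{Output} $k$ takes the exclusive or of the $p$ of leaf $k$ and the $g$ of a node with span $[0,k-1]$; the missing argument is $0$ when $k=0$ or $k=n$. The descendants of that node form the \emph{carry tree} of $k$. The \emph{depth} $h\ge1$ is the largest number of cells on a path.

Each module has a delay $\delta$, and its value at time $t$ is its function applied to its inputs at time $t-\delta$. The previous operands are held before time $0$, the current ones from time $0$ on, and the outputs are read at time $T$. A path from a leaf to an output is \emph{late} if its total delay, counting both ends, exceeds $T$. The adder is \emph{reset} if the previous operands are $0$.

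\paragraph{Prefix adders with arbitrary cells.} Here timing is ignored, but each module may be replaced by any function with the same inputs and the same number of output bits.

\begin{lemma}\label{lem:width}
Chain-determined adders and overclocked prefix adders have width $2$. Prefix adders of depth $h$ with arbitrary cells have width $4^h$.
\end{lemma}
\begin{proof}
In the first class, the program for bit $k$ sets its state to $m_{t+1,k}$ when position $t$ generates and to $0$ when it kills. Otherwise it keeps its state. It starts at $0$ and ends at $c'_k$.

In the second class, each leaf $i<k$ has a unique path to output $k$ through the carry tree. Along this path the output sees the previous bits if the path is late, and the current bits otherwise. The computed carry is therefore the true carry of these hybrid operands, and the program needs to store only a running carry. The direct path from leaf $k$ is handled on reading $x_k$.

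In the third class, after reading $x_i$ the program stores the values of the maximal subtrees of the carry tree whose spans lie in $[0,i]$. For $i<k-1$ these are lower siblings along the path to leaf $i+1$, so there are at most $h$ of them. For $i=k-1$ there is only the root. Each value has two bits.
\end{proof}

\section{Reducing from errors in sums to errors in windows}\label{sec:windows}

\subsection{Errors and windows}

The sign in Lemma~\ref{lem:sign} depends on all the digits from $k$ upward. One might try to use the sign of the next few digits instead, but this fails.

\begin{example}
Add $127$ and $1$ and lose every carry. Then $s=128$, $s'=126$, and $D=2$. The nonzero digits are $d_7=1$ and $d_6=\dots=d_1=-1$. For $k=1,2,3$, the four digits starting at $k$ have value $-15$, although $\Delta_k=1$. Using the signs of such four-digit values in Lemma~\ref{lem:sign} gives $30$ instead of $2$. However, $-15\equiv1\pmod{16}$, so the \emph{residue} of the window has the correct sign.
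\end{example}

\begin{definition}
Let $L\ge2$ and $M=2^{L-1}$. The \emph{window} at $k$ consists of positions $k,\dotsc,k+L-1$. Its \emph{residue} $r_k$ is the integer in $(-M,M]$ congruent to $\sum_{j=k}^{k+L-1}2^{j-k}d_j$ modulo $2^L$. Put
\[
F_L=\sum_{k=0}^n2^kd_k\sgn r_k,\qquad \pi_k^{\pm}=\Pr[d_k\sgn r_k=\pm1].
\]
Position $k$ is \emph{wrapped} if $d_k\neq0$ and $r_k\ne\Delta_k$.
\end{definition}

Since $r_k\equiv\Delta_k\pmod{2^L}$, we have $|r_k|\le|\Delta_k|$, with equality if $|\Delta_k|\le M$. Moreover $r_k=\Delta_k$ if $|\Delta_k|<M$. Wrapped positions may be numerous, but they lie far below the magnitude of the error.

\begin{lemma}\label{lem:wrap}
A wrapped position $k$ satisfies $2^k<|D|/M$. The sum of $2^k$ over all wrapped positions is at most $2^{2-L}|D|$.
\end{lemma}
\begin{proof}
At a wrapped position, $|\Delta_k|\ge M$ and $\Delta_k$ is odd. As $M$ is even, $|\Delta_k|\ge M+1$, and~\eqref{eq:basic} gives $|D|>2^kM$. A sum of distinct powers of two is less than twice its largest term.
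\end{proof}

\begin{theorem}\label{thm:main}
For every pseudo-adder, every input, and every $L\ge2$,
\begin{equation}\label{eq:point}
\bigl|F_L-|D|\bigr|\le2^{3-L}|D| .
\end{equation}
Consequently, under every input distribution,
\begin{equation}\label{eq:main}
\Bigl|\,\E|D|-\sum_{k=0}^n2^k(\pi_k^+-\pi_k^-)\Bigr|\le2^{3-L}\,\E|D| .
\end{equation}
Conversely, let $2\le L\le n$. No estimate that depends only on the distributions of $(s_j,s'_j)_{k\le j<k+L}$, for $k=0,\dotsc,n$, has relative error less than $2^{1-L}$ for all pseudo-adders, even under uniform inputs.
\end{theorem}
\begin{proof}
The $k$th terms of $F_L$ and of the sum in Lemma~\ref{lem:sign} agree unless $k$ is wrapped, in which case they differ by at most $2^{k+1}$. Lemma~\ref{lem:wrap} gives~\eqref{eq:point}, and taking expectations gives~\eqref{eq:main}.

For the converse, take two pseudo-adders that are correct except on the two inputs $a=M+u$, $b=0$, where $u\in\{0,1\}$. On these inputs they output $2^Lv+1-u$, with $v=u$ for the first adder and $v=1-u$ for the second. The absolute error on both inputs is $M-1$ for the first adder and $M+1$ for the second.

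The window at $0$ does not see $v$. The other windows do not see position $0$, and $v$ takes each value once for either adder. So the window distributions coincide, and both adders receive the same estimate. If its relative error is at most $\varepsilon$ for both, then $2\le\varepsilon(M-1)+\varepsilon(M+1)$. Hence $\varepsilon\ge1/M$.
\end{proof}

\subsection{Computing the contribution of a window}

It remains to find the probabilities in~\eqref{eq:main}. Each involves at most $L$ of the programs.

\begin{lemma}\label{lem:graph}
Given a pseudo-adder of width $w$, a Markov source, and $k$, we can build in $O(nw^L)$ steps a layered graph with $O(w^L)$ vertices and edges per layer and with the following property. Its edges carry letters and probabilities, a random path spells an input with the distribution of the source, and the last vertex determines $(d_k,r_k)$.
\end{lemma}
\begin{proof}
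A vertex of layer $i$ describes the situation before $x_i$ is read. It records the state of the source, the carry $c_i$, and the states of the programs for the positions $j\ge i$ of the window. If $t\ge1$ positions of the window lie below $i$, it also records $d_k$ and the sum of $2^{j-k}d_j$ over those positions. This sum has fewer than $2^{t+1}$ possible values, so the layer has $O(2^tw^{L-t})=O(w^L)$ vertices.

Each transition of the source determines a successor vertex. In particular, when $i$ lies in the window, the vertex and $x_i$ determine $s_i$ and $s'_i$. The successors of all tuples of program states can be tabulated one coordinate at a time, in $O(w+w^2+\dots+w^L)=O(w^L)$ steps.
\end{proof}

\begin{theorem}\label{thm:det}
For a pseudo-adder of width $w$ and a Markov source, $\E F_L$ can be computed in $O(n^2w^L)$ steps. Hence, for $0<\varepsilon<1$, the expectation $\E|D|$ can be computed deterministically within relative error $\varepsilon$ in
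\[
O\bigl(n^2w(8/\varepsilon)^{\log_2w}\bigr)
\]
steps. For overclocked prefix adders, with or without reset, the bound is $O(n^2/\varepsilon)$.
\end{theorem}
\begin{proof}
For each $k$, one forward pass through the graph of Lemma~\ref{lem:graph} gives $\pi_k^\pm$. Take $L=\lceil\log_2(8/\varepsilon)\rceil$ and apply Theorem~\ref{thm:main} and Lemma~\ref{lem:width}.
\end{proof}

Definition~\ref{def:width} lets bit $k$ depend only on positions up to $k$. If the programs read the whole word before answering, the vertices can also store the true sum bits of the window. Lemma~\ref{lem:graph} and all the algorithms based on it then hold with $2w$ in place of $w$.

\subsection{The case of large width}

When $w$ grows with $n$, the exponent in Theorem~\ref{thm:det} is undesirable. We remove it by using short windows and sampling the remainder $|D|-F_L$. The sampling must favor inputs with large errors, and windows of length three suffice to find these.

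Let $\rho_k$ be the residue at $k$ for window length $3$. Let $A_0$ be the event $\rho_0\ne0$ and, for $k\ge1$, let $A_k$ be the event $|\rho_k|\ge2$. Put $B=\sum_{k=0}^n2^k\mathbf 1_{A_k}$.

\begin{lemma}\label{lem:proxy}
On every input, $B/2\le|D|\le4B$.
\end{lemma}
\begin{proof}
If $|\Delta_k|\le1$ for all $k$, then $\rho_k=\Delta_k$ for all $k$, and $B=|D|$. Otherwise take the largest $k$ with $|\Delta_k|\ge2$. By~\eqref{eq:basic}, $|\Delta_k|\le3$ and $2^k<|D|<2^{k+2}$. The event $A_k$ holds and no $A_j$ with $j>k$ does, so $2^k\le B<2^{k+1}$.
\end{proof}

\begin{theorem}\label{thm:rand}
Given a pseudo-adder of width $w$, a Markov source, $0<\varepsilon<1$, and $L\ge3$, a randomized algorithm computes $\E|D|$ within relative error $\varepsilon$, with probability at least $3/4$, in
\[
O\bigl(n^2(w^L+4^{-L}\varepsilon^{-2})\bigr)
\]
steps. In particular, $O(n^2(w^3+\varepsilon^{-2}))$ steps always suffice, and $O(n^2\varepsilon^{-2/3})$ steps suffice when $w=2$.
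\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:graph} to compute $\E F_L$, every $\Pr[A_k]$, and $\beta=\E B$. If $\beta=0$, return $0$, which is correct by Lemma~\ref{lem:proxy}.

Otherwise choose $k$ with probability $2^k\Pr[A_k]/\beta$ and draw an input conditioned on $A_k$. To make such draws, perform one backward pass in each graph for window length $3$, finding the probability of ending in $A_k$ from every vertex. A draw is then a forward walk with the edges reweighted by these probabilities. The input $x$ is obtained with probability $\Pr[x]B(x)/\beta$.

Run all the programs on $x$, in $O(n^2)$ steps, and form
\[
Y=\beta\,\frac{|D|-F_L}{B}.
\]
Since $B=0$ implies $D=F_L=0$, the mean of $Y$ is $\E|D|-\E F_L$. By~\eqref{eq:point} and Lemma~\ref{lem:proxy},
\[
|Y|\le2^{5-L}\beta\le2^{6-L}\,\E|D| .
\]
Return $\E F_L$ plus the average of $\lceil4^{7-L}\varepsilon^{-2}\rceil$ independent copies of $Y$. This estimate is unbiased and has variance at most $\varepsilon^2(\E|D|)^2/4$, so Chebyshev's inequality applies. For the last two bounds take, respectively, $L=3$ and the least $L\ge3$ with $8^L\ge\varepsilon^{-2}$.
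\end{proof}

By Lemma~\ref{lem:width}, this is a fully polynomial randomized approximation scheme for prefix adders of depth $O(\log n)$ with arbitrary cells.

\subsection{The special case of errors determined by runs}

For the adders of~\cite{KM} no accuracy need be given up. A standard forward and backward pass evaluates Lemma~\ref{lem:sign} exactly, and it does not need conservativeness or uniformity.

\begin{theorem}\label{thm:exact}
Suppose that each $s'_k$ is a given function of $x_k$ and of the index and letter of the nearest nonpropagating position below $k$, or of $x_k$ alone if there is no such position. Then, for a Markov source, $\E|D|$ can be computed exactly in $O(n^2)$ steps.
\end{theorem}
\begin{proof}
Let a vertex of layer $k$ record that index and letter, or their absence, and the state of the source. There are $O(n)$ vertices and edges per layer, and an edge leaving layer $k$ determines $d_k$. By~\eqref{eq:basic}, $\sgn\Delta_k$ equals $\sgn\Delta_{k+1}$ if the latter is nonzero, and $d_k$ otherwise. A backward pass therefore gives the distribution of $\sgn\Delta_k$ conditioned on each vertex of layer $k$. A forward pass gives the probability of each vertex. Summing over the edges leaving layer $k$ gives $\E[d_k\sgn\Delta_k]$.
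\end{proof}

For a chain-determined adder, the table needed here is found by $n$ test additions rather than $n(n+1)/2$, because an input with an $i$-$n$ chain reveals all the bits $m_{ik}$.

\section{Further statistical measures}\label{sec:other}

In this section the pseudo-adder has width $w$, the inputs come from a Markov source, and $0<\varepsilon<1$. All the algorithms are deterministic.

\subsection{Higher moments}

\begin{theorem}
Fix an integer $q\ge1$. If $2^L\ge16q/\varepsilon$, then $\E|D|^q$ can be computed within relative error $\varepsilon$ in $O(n^2w^L)$ steps.
\end{theorem}
\begin{proof}
Since $\Delta_k-d_k=2\Delta_{k+1}$, telescoping gives
\[
|D|^q=\sum_{k=0}^n2^{kq}\bigl(|\Delta_k|^q-|\Delta_k-d_k|^q\bigr).
\]
Replace $\Delta_k$ by $r_k$. The expectation of the new sum is available from Lemma~\ref{lem:graph}. Only the terms at wrapped positions change. By the mean value theorem, such a term has absolute value at most $q2^{kq}(|\Delta_k|+1)^{q-1}$, both before and after the replacement. By~\eqref{eq:basic} and Lemma~\ref{lem:wrap}, $2^k(|\Delta_k|+1)\le(1+2^{2-L})|D|$ at a wrapped position. The total change is thus at most
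\[
2q\,2^{2-L}(1+2^{2-L})^{q-1}|D|^q\le\tfrac12\varepsilon e^{1/4}|D|^q\le\varepsilon|D|^q.\qedhere
\]
\end{proof}

\subsection{Maximum absolute error}

\begin{theorem}
If $2^L\ge8/\varepsilon$, then the maximum of $|D|$ over inputs of positive probability can be computed within relative error $\varepsilon$ in $O(n^2w^L)$ steps.
\end{theorem}
\begin{proof}
Let $G_L=\max_{0\le k\le n}\bigl(2^k(|r_k|-1)+1\bigr)$. From~\eqref{eq:basic} and $|r_k|\le|\Delta_k|$ we get $G_L\le|D|$. Take the least $k$ with $|\Delta_k|\le M$, so that $|r_k|=|\Delta_k|$. If $k=0$, then $G_L=|D|$. Otherwise $|\Delta_{k-1}|\ge M+1$, whence $|\Delta_k|\ge M/2$ and
\[
\frac{G_L}{|D|}\ge\frac{|\Delta_k|-1}{|\Delta_k|+1}\ge1-\frac4M\ge1-\varepsilon .
\]
To maximize $G_L$ over the inputs, it suffices to find for each $k$ the final vertices that have positive probability in the graph of Lemma~\ref{lem:graph}.
\end{proof}

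\section{Example: The overclocked Kogge--Stone adder}\label{sec:ksa}

For $n=2^h$, the Kogge--Stone adder has nodes $v(\lambda,t)$ with spans
\[
[\max(0,t-2^\lambda+1),\,t],\qquad 0\le\lambda\le h,\quad 0\le t<n .
\]
The node $v(0,t)$ is leaf $t$. For $\lambda\ge1$ and $t\ge2^{\lambda-1}$, the node $v(\lambda,t)$ is a cell of level $\lambda$ with children $v(\lambda-1,t-2^{\lambda-1})$ and $v(\lambda-1,t)$. For smaller $t$ it is another name for $v(\lambda-1,t)$. Output $k$ takes its carry from $v(h,k-1)$.

Whether the exact expectation can be computed fast turns out to depend on the reset.

\subsection{With reset}

We assume, as the model of~\cite{KM} does, that only carries are affected by overclocking. That is, no direct path from leaf $k$ to output $k$ is late.

\begin{theorem}\label{thm:reset}
Consider an overclocked prefix adder with $K$ modules and depth $h$ that is reset and has no late direct path. For uniform operands, $\E|D|$ can be computed exactly from the circuit and its delays in $O(K+nh+n\log n)$ steps. For the Kogge--Stone adder this is $O(n\log n)$.
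\end{theorem}
\begin{proof}
\emph{Errors of the chains.} For $1\le k\le n$, let $\ell_k-1$ be the highest leaf whose path to output $k$ is late, with $\ell_k=0$ if there is none. Thus $\ell_k\le k$. Compute for every node the largest delay of a path from a leaf to it. Then find $\ell_k$ by descending the carry tree, entering the upper child whenever it contains a late leaf. This takes $O(K+nh)$ steps in all.

A late position is seen as a kill. So no carry is invented, and the carry into a position $k$ of an $i$-$j$ chain is lost exactly when $i\le\ell_k$. Writing $[\,\cdot\,]$ for an indicator, the error of the chain is
\[
\EC(i,j)=2^j[i\le\ell_j]-\sum_{k<j}2^k[i\le\ell_k].
\]
Let $f(i)=\min\{k:\ell_k\ge i\}$, or $n+1$ if there is no such $k$. Then $f(i)\ge i$, and all the values $f(i)$ are found by one scan of the running maximum of $\ell_k$. We have
\begin{equation}\label{eq:chainsign}
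\sgn\EC(i,j)=2[\ell_j\ge i]-[j\ge f(i)],
\end{equation}
and this is nonzero exactly when $j\ge f(i)$.

\emph{Errors above a chain.} Let $D_{>j}=\sum_{k>j}2^kd_k$. When position $j$ does not propagate, $D_{>j}$ does not depend on the positions below $j$. Conditioned on this event, put $S_j=\E\sgn D_{>j}$ and $Z_j=\Pr[D_{>j}=0]$. Thus $S_n=0$ and $Z_n=1$.

Let $\omega_j=2^{-j-1}$ for $j<n$ and $\omega_n=2^{-n}$. The first nonpropagating position from $i$ upward is $j$ with probability $2^i\omega_j$. A nonpropagating position $i-1$ generates with probability $1/2$. The sign of $D_{>i-1}$ is that of $D_{>j}$ unless $D_{>j}=0$. Hence~\eqref{eq:chainsign} gives
\begin{align*}
Z_{i-1}&=2^i\Bigl(\sum_{j\ge i}\omega_jZ_j-\frac12\sum_{j\ge f(i)}\omega_jZ_j\Bigr),\\
S_{i-1}&=2^i\Bigl(\sum_{j\ge i}\omega_jS_j+\sum_{j:\,\ell_j\ge i}\omega_jZ_j-\frac12\sum_{j\ge f(i)}\omega_jZ_j\Bigr).
\end{align*}
Only indices $j\ge i$ occur on the right. We evaluate these formulas for decreasing $i$ in $O(n)$ steps in all. We store the suffix sums, and at stage $i$ we add the indices with $\ell_j=i$ to the sum over $\ell_j\ge i$.

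\emph{Summing over the chains.} An $i$-$j$ chain occurs with probability $2^{i-2}\omega_j$. If its error is nonzero, then $\sgn D$ is $\sgn D_{>j}$ when $D_{>j}\ne0$, and $\sgn\EC(i,j)$ otherwise. As in~\cite{KM}, we multiply each chain error by $\sgn D$ and sum, obtaining
\[
\E|D|=\sum_{j=1}^n\omega_j(S_jI_j+Z_jJ_j),
\]
where $I_j=\sum_{i=1}^j2^{i-2}\EC(i,j)$ and $J_j=\sum_{i=1}^j2^{i-2}|\EC(i,j)|$. Let $t_k=\sum_{i=1}^{\ell_k}2^{i-2}=(2^{\ell_k}-1)/2$. Since
\[
|\EC(i,j)|-\EC(i,j)=2\sum_{k<j}2^k[\ell_j<i\le\ell_k],
\]
we have
\[
I_j=2^jt_j-\sum_{k<j}2^kt_k,\qquad
J_j=I_j+2\sum_{k<j,\ \ell_k>\ell_j}2^k(t_k-t_j).
\]
Process $j$ in increasing order, keeping the earlier values $2^k$ and $2^kt_k$ in a balanced tree keyed by $\ell_k$ and equipped with subtree sums. Each $j$ costs $O(\log n)$ steps.
\end{proof}

\subsection{Without reset}

We now let the previous operands be random. The errors of different outputs can then encode the edges of a graph. We use the theorem of Provan and Ball~\cite{PB} that counting the independent sets of a bipartite graph is \#P-complete.

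\begin{theorem}\label{thm:hard}
Let the current and previous operands be independent and uniform. Computing $\E|D|$ exactly for an overclocked Kogge--Stone adder, given $T$ and positive integer delays, is \#P-hard under polynomial-time Turing reductions. This holds even if every path has delay less than $2T$.
\end{theorem}
\begin{proof}
Let $G$ be a bipartite graph with parts $U$ and $V$, with $N$ vertices, and with edges numbered $0,\dotsc,m-1$. We may assume that $m\ge1$ and that no vertex is isolated. Define
\[
\Phi_G(y,z)=\sum_{\mathcal I\text{ independent}}y^{|\mathcal I\cap U|}z^{|\mathcal I\cap V|}.
\]
We first obtain $\Phi_G(2,1/3)$ from four expectations.

\emph{The delays.} Number the vertices $2,\dotsc,N+1$, with those of $V$ first. Let $Q=2^\lambda$ be the least power of two exceeding $m$, and let $n=2^h$ be the least power of two exceeding $(N+3)Q$. Put $k_e=(N+2)Q+e+1$ for $0\le e\le m$.

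The level-$\lambda$ nodes in the carry tree of $k_e$ are the $v(\lambda,t)$ with $t<k_e$ and $t\equiv e\pmod Q$. Hence, for $1\le u\le N+1$, the path from leaf $uQ$ to output $k_e$ passes through the cell $v(\lambda,uQ+e)$. These cells are distinct for distinct pairs $(u,e)$.

\emph{Mark} all these leaves $uQ$ and all the outputs $k_e$. Also mark $v(\lambda,uQ+e)$ whenever vertex $u$ is an endpoint of edge $e$. Let $H=h+3$ and $T=3H$. Give marked modules delay $H+1$ and the others delay $1$. A path has at most $h+2$ modules and at most three marks, and it is late exactly when it has three. So output $k_e$, for $e<m$, sees the previous bits at the two positions of the endpoints of $e$. No other path is late.

We add two switches $\sigma,\tau\in\{0,1\}$. If $\sigma=1$, we also mark $v(\lambda,Q+m)$, which makes the path from leaf $Q$ to output $k_m$ late. If $\tau=1$, we give output $0$ delay $3H+1$, which makes its only path late. All paths have delay less than $2T$. The error is
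\[
D_{\sigma\tau}=R+\sigma X+\tau Y,
\]
where $R=\sum_{e<m}2^{k_e}d_{k_e}$, and $X\in\{0,\pm2^{k_m}\}$ and $Y\in\{0,\pm1\}$ are the errors caused by the two switches. Here $|R|<2^{k_m}$. The variable $Y$ depends only on $x_0$, with $\E Y=0$ and $\E|Y|=1/2$.

\emph{Isolating one event.} Let $W$ be the event $X\ne0$. For every integer $z$ we have $|z+Y|-|z|=Y\sgn z+|Y|\,[z=0]$. Therefore
\begin{equation}\label{eq:double}
|D_{11}|-|D_{10}|-|D_{01}|+|D_{00}|
=\mathbf 1_W\bigl(Y(\sgn X-\sgn R)-|Y|\,[R=0]\bigr).
\end{equation}

Compare two carries out of position $Q$, both with incoming carry $c_Q$: the true one, and the one obtained from the previous bits at $Q$. Let $\Gamma$ be the true one if they differ, and let $\Gamma=*$ otherwise. A uniform pair of bits passes on its incoming carry with probability $3/4$. So, whatever the letters below $Q$ are,
\[
\Pr[\Gamma=0]=\Pr[\Gamma=1]=\tfrac34\cdot\tfrac14=\tfrac3{16}.
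\]
The event $W$ says that $\Gamma\ne*$ and that the current bits propagate at $Q+1,\dotsc,k_m-1$. Thus
\[
\Pr[W]=\tfrac38\,2^{-(k_m-1-Q)}.
\]
On $W$, both $R$ and $X$ are functions of $\Gamma$ and the letters above $Q$. These data are jointly independent of $x_0$. The expectation of~\eqref{eq:double} is therefore $-\frac12\Pr[W\text{ and }R=0]$, and the four expectations $\E|D_{\sigma\tau}|$ determine $\Pr[R=0\mid W]$.

\emph{The graph.} Condition on $W$ and on $\Gamma=\gamma$. The true carry into every $k_e$ is $\gamma$. The previous pairs of bits at the positions of the vertices remain independent and uniform. Of the four values of such a pair, two \emph{propagate}, one forces the carry $\gamma$, and one \emph{opposes} by forcing $1-\gamma$.

Consider an edge with endpoints $u\in U$ and $v\in V$, so that $u>v$. Its output is wrong exactly when $u$ opposes, or when $u$ propagates and $v$ opposes. Now $R=0$ exactly when all these outputs are correct. As no vertex is isolated, this means that no vertex of $U$ opposes and that
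\[
\mathcal I=\{u\in U: u\text{ propagates}\}\cup\{v\in V:v\text{ opposes}\}
\]
is independent. A given independent set $\mathcal I$ arises from $2^{|\mathcal I\cap U|}3^{|V\setminus\mathcal I|}$ such choices of the pairs. Hence
\[
\Pr[R=0\mid W]=4^{-N}3^{|V|}\,\Phi_G(2,1/3).
\]

\emph{Interpolation.} The last step is standard. Replace each vertex of $U$ by $i$ copies and each vertex of $V$ by $j$ copies, and join all copies of adjacent vertices. Applied to this graph, the construction yields
\[
\Phi_G\bigl(3^i-1,\,(4/3)^j-1\bigr).
\]
The values for $1\le i,j\le N+1$ determine the polynomial $\Phi_G$, which has degree at most $N$ in each variable. In particular they determine $\Phi_G(1,1)$, the number of independent sets. All the adders used have polynomial size.
\end{proof}

In this setting $16^n\,\E|D|$ is an integer less than $2^{5n+1}$, so an estimate with relative error $2^{-5n-2}$ can be rounded to the exact value. The bound $O(n^2/\varepsilon)$ of Theorem~\ref{thm:det} therefore cannot be replaced by a polynomial in $n$ and $\log(1/\varepsilon)$, in bit operations, unless $\mathrm P=\mathrm P^{\#\mathrm P}$.

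\section{Conclusions}

Up to relative error $\varepsilon$, the expected absolute error of any pseudo-adder is determined by windows of $\log_2(1/\varepsilon)+O(1)$ output bits. For Markov inputs, small ordered diagrams for the individual bits are therefore enough to approximate it, even when its exact value is \#P-hard to compute. The window formula uses no property of addition, so it applies equally to any two circuits with binary outputs. We leave open whether randomization can be removed from Theorem~\ref{thm:rand} while keeping the running time polynomial in both $w$ and $1/\varepsilon$.

\begin{thebibliography}{99}
\bibitem{KM} Z. M. Kedem and K. K. Muntimadugu, ``Mathematical modeling of general inaccurate adders,'' arXiv:1606.01753, 2016.
\bibitem{KMMP} Z. M. Kedem, V. J. Mooney, K. K. Muntimadugu, and K. V. Palem, ``An approach to energy-error tradeoffs in approximate ripple carry adders,'' in \emph{Proc. ISLPED}, 2011.
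\bibitem{Wu} Y. Wu, Y. Li, X. Ge, and W. Qian, ``An accurate and efficient method to calculate the error statistics of block-based approximate adders,'' arXiv:1703.03522, 2017.
\bibitem{RD} A. S. Roy and A. S. Dhar, ``A novel approach for fast and accurate mean error distance computation in approximate adders,'' arXiv:1803.08005, 2018.
\bibitem{NJD} M. Nadeem, C. K. Jha, and R. Drechsler, ``PolyEMAC: Polynomial error metrics analysis in approximate computing,'' in \emph{Proc. VLSID}, 2026.
\bibitem{SFD} M. Schnieber, S. Froehlich, and R. Drechsler, ``Polynomial formal verification of approximate adders,'' in \emph{Proc. Euromicro DSD}, 2022.
\bibitem{Kes} O. Keszocze, ``BDD-based error metric analysis, computation and optimization,'' \emph{IEEE Access}, vol.~10, pp.~14013--14028, 2022.
\bibitem{Mra} V. Mrazek, ``Optimization of BDD-based approximation error metrics calculations,'' arXiv:2205.03267, 2022.
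\bibitem{KSD} O. Keszocze, M. Soeken, and R. Drechsler, ``The complexity of error metrics,'' \emph{Inform. Process. Lett.}, vol.~139, pp.~1--7, 2018.
\bibitem{SN} M. S. Schmookler and K. J. Nowka, ``Leading zero anticipation and detection: A comparison of methods,'' in \emph{Proc. ARITH}, 2001.
\bibitem{KL} R. M. Karp and M. Luby, ``Monte-Carlo algorithms for enumeration and reliability problems,'' in \emph{Proc. FOCS}, 1983.
\bibitem{PB} J. S. Provan and M. O. Ball, ``The complexity of counting cuts and of computing the probability that a graph is connected,'' \emph{SIAM J. Comput.}, vol.~12, pp.~777--788, 1983.
\end{thebibliography}
\end{document}
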